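\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Critical NLS: The convex hull principle]{Control of the critical Schr\"odinger equation in $\mathbb{R}^3$: The convex hull principle}
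\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the approximate controllability in $H^1(\R^3)$ of the energy-critical Schr\"odinger equation, for data of any size and a control supported in an open set $\omega$. First, for both signs of the nonlinearity and in every time, we prove that controls supported in $\omega$ approach the same states as controls supported in its convex hull. Next, we consider the defocusing equation and assume that this hull contains no straight line, as is the case for bounded $\omega$. Then a state can be approached in arbitrarily small time if and only if it agrees with the initial datum outside the convex hull. Under the same assumptions, the states that can be reached with no restriction on the time form a nowhere dense set, although the linear equation is approximately controllable from any nonempty open set in any time. The proofs use a resonant interaction of three fast waves and a Morawetz estimate that does not depend on the control.
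\end{abstract}

\maketitle

\section{Introduction}
The energy-critical nonlinear Schr\"odinger equation (C-NLS) in three dimensions is
\begin{equation}\label{free}
i\partial_tu+\Delta u=\mu|u|^4u,\qquad u(0)=u_0\in H^1(\R^3).
\end{equation}
It is defocusing for $\mu=1$ and focusing for $\mu=-1$. It owes its name to the rescaling $u\mapsto\lambda^{1/2}u(\lambda^2t,\lambda x)$, which preserves both the equation and the energy
\[
\frac12\int_{\R^3}|\nabla u|^2\,dx+\frac{\mu}{6}\int_{\R^3}|u|^6\,dx .
\]
Defocusing solutions are global and scatter \cite{CKSTT}, whereas focusing solutions may blow up \cite{KM}.

Schr\"odinger waves travel at arbitrarily high speed, so one may expect a force acting in a small region to steer the state everywhere, and as quickly as one wishes. For the linear equation this is true, up to an arbitrarily small error. We show that it is false for the defocusing C-NLS. If the force acts in a bounded open set, then the part of space where the state can be steered in small time is exactly the convex hull of that set.

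\subsection{Addressed issues and review of the literature}
Let $\omega\subset\R^3$ be a nonempty open set and let $H^1_0(\omega)$ be the closure of $C_c^\infty(\omega)$ in $H^1=H^1(\R^3)$. Our control system is
\begin{equation}\label{eq}
\begin{cases}
i\partial_tu+\Delta u=\mu|u|^4u+f &\text{on }[0,T]\times\R^3,\\
u(0)=u_0\in H^1,
\end{cases}
\qquad f\in L^1(0,T;H^1_0(\omega)).
\end{equation}
Solutions are taken in the usual Strichartz class, recalled in Section \ref{Sec2}.

\medskip
\noindent\textbf{Control problem:} Given $\omega$ and a datum $u_0$ of arbitrary size, which states can be approached in $H^1$ by solutions of \eqref{eq} in a short time? Can all states be approached if the time is long?
\medskip

For the linear equation, the geometry of $\omega$ plays no role in this problem. By Holmgren's theorem and duality, every state can be approached from every datum, for any $\omega$ and any $T>0$ (see \cite{Zuazua}). Geometry enters only in exact controllability, which in $\R^d$ requires $\omega$ to be thick and holds for periodic open sets \cite{Taufer}.

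For nonlinear equations, local exact controllability is obtained by perturbation of the linear theory, as in Rosier and Zhang \cite{RZ}. Dehman, G\'erard and Lebeau \cite{DGL} and Laurent \cite{Laurent,Laurent1} treated large data, in large time, for subcritical equations on compact manifolds. Recently, Niu and Xiang \cite{NX} proved that the cubic equation on the circle is globally exactly controllable in small time from any open set. For large-data approximate controllability on tori with controls that are not localized in space, see \cite{Sarychev,Nersesyan}.

The starting point of the present article is the work of Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira \cite{BCCD}. They proved that small $H^1$ data of \eqref{eq} can be driven to zero when $\omega$ is the exterior of a ball, and they asked what happens for large data and for other control regions. They later obtained a local stabilization result in the same geometry \cite{BCCD2}. Capistrano-Filho, Rosier and Zhang \cite{CRZ} extended the small-data control theorem to the exterior of a non-trapping obstacle. To our knowledge, neither a large-data controllability theorem for \eqref{eq} nor an obstruction to its approximate controllability has appeared in the literature.

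\subsection{Main results}
Let $\cR^\omega_T(u_0)$ be the set of final states $u(T)$ of \eqref{eq}, over all controls for which the solution exists on $[0,T]$. Define
\begin{align*}
\cR^\omega_0(u_0)&:=\big\{u_1\in H^1:\ \text{there are }T_n\to0\text{ and }v_n\in\cR^\omega_{T_n}(u_0)\text{ with }v_n\to u_1\big\},\\
\cR^\omega_\infty(u_0)&:=\overline{\textstyle\bigcup_{T>0}\cR^\omega_T(u_0)} .
\end{align*}
Limits and closures are taken in $H^1$, and no bound is imposed on the controls. The convex hull of $\omega$, which is an open set, is denoted by $\conv\omega$.

\begin{theorem}[Small-time reachable set]\label{main}
Let $\mu=1$, and let $\omega$ be a nonempty open set such that $\conv\omega$ contains no straight line. Then, for every $u_0\in H^1$,
\[
\cR^\omega_0(u_0)=\big\{u_1\in H^1:\ u_1=u_0\text{ a.e. in }\R^3\setminus\conv\omega\big\}.
\]
\end{theorem}

One inclusion comes from a principle that needs no assumption on the sign or on the geometry.

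\begin{theorem}[Convex hull principle]\label{hull}
Let $\mu=\pm1$, let $\omega$ be any nonempty open set, and let $u_0\in H^1$.
\begin{itemize}
\item[i)] For every $T>0$, one has $\overline{\cR^\omega_T(u_0)}=\overline{\cR^{\conv\omega}_T(u_0)}$.
\item[ii)] Every $u_1\in H^1$ that equals $u_0$ a.e. outside $\conv\omega$ belongs to $\cR^\omega_0(u_0)$.
\item[iii)] If $\conv\omega=\R^3$, then $\cR^\omega_T(u_0)$ is dense in $H^1$ for every $T>0$.
\end{itemize}
\end{theorem}

Item iii) is global approximate controllability, in any time, from any open set that is not contained in a half-space. Such a set can have arbitrarily small measure. Item ii) shows that, given $u_0,u_1\in H^1$ and $\varepsilon>0$, four arbitrarily small balls at the vertices of a sufficiently large regular tetrahedron centered at the origin suffice to bring $u_0$ within $\varepsilon$ of $u_1$ in a time less than $\varepsilon$. In the focusing case, taking $u_1=0$, four such balls prevent blow-up.

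The other inclusion in Theorem \ref{main} comes from an obstruction that persists for all times.

\begin{theorem}[Lack of controllability in large time]\label{large}
Let $\mu$ and $\omega$ be as in Theorem \ref{main}.
\begin{itemize}
\item[i)] For every $u_*\in H^1$, the sets $\cR^\omega_\infty(u_*)$ and $\{u_0\in H^1:\ u_*\in\cR^\omega_\infty(u_0)\}$ are nowhere dense in $H^1$.
\item[ii)] Assume that $\omega$ is bounded. Let $U$ be a nonzero solution of \eqref{free}, and let $u_+=\lim_{t\to+\infty}e^{-it\Delta}U(t)$. Then
\[
\liminf_{t\to+\infty}\ \inf_{v\in\cR^\omega_\infty(U(t))}\|v\|_{L^2}\|\nabla v\|_{L^2}\ \geq\ \|u_+\|^2_{\dot H^{1/2}}>0 .
\]
\end{itemize}
\end{theorem}

By i), there is an open dense set of data, including arbitrarily small ones, whose controlled trajectories all stay at a positive distance from zero. So for these control regions even the approximate version of the local theorem of \cite{BCCD} is false. By ii), every nonzero solution eventually passes a point after which no control supported in the bounded set $\omega$ can bring it close to rest.

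\begin{remark}
The proofs draw on earlier ideas in the following way.
\begin{itemize}
\item \emph{Waves as a source.} We send three fast waves, with wave numbers $k$, $3k$ and $4k$, along a segment whose endpoints lie in $\omega$. Where they overtake each other, the nonlinearity creates a wave with wave number $0$, which stays behind. This quintic resonance appears in Gr\'ebert and Thomann \cite{GT}. Multiphase geometric optics in a Wiener algebra, and the resonant creation of a zero mode, are used by Carles, Dumas and Sparber \cite{CDS,CDS2}. Interacting waves also serve as artificial sources in inverse problems \cite{KLU}.
\item \emph{Control strategy.} Niu and Xiang \cite{NX} emit large high-frequency packets and recover them in the control region, in the spirit of Coron's return method \cite{Coron}. Their packets act on the phase of the solution, whereas ours produce an arbitrary additive term. Enlarging the set of effective controls step by step is the scheme of Agrachev and Sarychev \cite{AS,Sarychev}, carried out here in physical space. The main additional difficulty is that $u_0$ has only the critical regularity, and the fast waves scatter off it into rough waves that may be large in $H^1$. We remove these by a damping adapted to each wave number.
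\item \emph{Obstruction.} We use the Morawetz identity of Lin and Strauss \cite{LS} with a time-dependent weight (compare \cite{Nakanishi}). Our weight is convex in space-time and vanishes on $\omega$, and the defocusing term absorbs the only term with a bad sign near the edge of its support. This is a dispersive counterpart of the bounds, independent of the control, that obstruct the controllability of superlinear heat equations; see \cite{FZ} and the work of Henry discussed there.
\end{itemize}
\end{remark}

\subsection{Structure of this work}
Section \ref{Sec2} recalls the local theory. Theorem \ref{hull} is proved in Section \ref{Sec3}. Section \ref{Sec4} contains the Morawetz estimate and the proofs of Theorems \ref{main} and \ref{large}. Section \ref{Sec5} describes the cases that remain open.

\section{A review of the Cauchy problem}\label{Sec2}
Write $N(u)=\mu|u|^4u=\mu u^3\bar u^2$ and $\|v\|_{\cA}=\|v\|_{L^\infty}+\|\nabla v\|_{L^3}$. H\"older's inequality and the embedding $\dot H^1\subset L^6$ give
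\begin{equation}\label{alg}
\begin{gathered}
\|vw\|_{\cA}\le\|v\|_{\cA}\|w\|_{\cA},\qquad
\|vw\|_{L^2}\le\|v\|_{\cA}\|w\|_{L^2},\\
\|\nabla(vw)\|_{L^2}\le C\|v\|_{\cA}\|\nabla w\|_{L^2}.
\end{gathered}
\end{equation}
For $I=[0,T]$, set $\|u\|_{S(I)}=\|u\|_{L^4(I;\cA)}$. Let $X(I)$ be the space of $u\in C(I;H^1)$ for which
\[
\|u\|_{X(I)}:=\|u\|_{L^\infty(I;H^1)}+\|u\|_{S(I)}<\infty .
\]

\begin{lemma}[Strichartz estimates]\label{str}
There is $C>0$, independent of $I$, such that every $u\in C(I;H^1)$ with $(i\partial_t+\Delta)u=F\in L^1(I;H^1)$ satisfies
\[
\|u\|_{X(I)}\le C\big(\|u(0)\|_{H^1}+\|F\|_{L^1(I;H^1)}\big).
\]
\end{lemma}
\begin{proof}
By \cite{KT}, the right-hand side bounds $u$ and $\nabla u$ in $L^\infty_tL^2_x$, $L^4_tL^3_x$ and $L^2_tL^6_x$. The bound in $L^4_tL^\infty_x$ then follows from the Gagliardo--Nirenberg inequality $\|v\|_{L^\infty}^2\le C\|v\|_{L^6}\|\nabla v\|_{L^6}$.
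\end{proof}

By a solution on $I$ we mean a solution in $X(I)$. By the Strichartz estimates, these are the same as the solutions in $C(I;H^1)\cap L^{10}(I;W^{1,30/13})$ considered in \cite{BCCD}. The next lemma is standard (see \cite{Cazenave}).

\begin{lemma}\label{pert}
\begin{itemize}
\item[i)] Problem \eqref{eq} has a solution on some interval $[0,T']$ with $T'>0$, and solutions are unique.
\item[ii)] For every $M>0$ there are $\delta_M,C_M>0$ with the following property. Suppose that $U\in L^\infty(I;H^1)$, $\|U\|_{S(I)}\le M$ and $\eta:=\|w_0\|_{H^1}+\|e\|_{L^1(I;H^1)}\le\delta_M$. Then the problem
\[
i\partial_tw+\Delta w=N(U+w)-N(U)+e,\qquad w(0)=w_0,
\]
has a solution with $\|w\|_{X(I)}\le C_M\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{alg}, on any interval $J$,
\begin{equation}\label{lip}
\|N(u)-N(v)\|_{L^1(J;H^1)}\le C\big(\|u\|_{S(J)}+\|v\|_{S(J)}\big)^4\|u-v\|_{L^\infty(J;H^1)} .
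\end{equation}
With Lemma \ref{str}, this gives uniqueness. It also gives existence, by contraction in a small ball around the solution of the linear problem, on an interval where that solution has small $S$ norm. For ii), split $I$ into $O(1+M^4)$ intervals on which the $S$ norm of $U$ is below a small absolute constant, and apply the contraction principle on each of them in turn.
\end{proof}

Taking for $U$ a solution of \eqref{eq}, we see that existence on $[0,T]$ is an open condition on $(u_0,f)$, and that the solution depends continuously on $(u_0,f)$.

\section{Controllability inside the convex hull}\label{Sec3}
In this section $\mu=\pm1$ and $\omega$ is any nonempty open set.

\subsection{Admissible jumps}
\begin{definition}
Let $\cK(u_0)$ be the closure in $[0,\infty)\times H^1$ of the set of pairs $(T,v)$ with $T>0$ and $v\in\cR^\omega_T(u_0)$. A function $g\in H^1$ is an \emph{admissible jump} if $(0,u_0+g)\in\cK(u_0)$ for every $u_0\in H^1$. The set of admissible jumps is denoted by $\cJ$.
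\end{definition}
Note that $u_1\in\cR^\omega_0(u_0)$ if and only if $(0,u_1)\in\cK(u_0)$.

\begin{lemma}\label{concat}
Let $(t,v)\in\cK(u_0)$.
\begin{itemize}
\item[i)] If $(s,w)\in\cK(v)$, then $(t+s,w)\in\cK(u_0)$.
\item[ii)] If $s>0$ and the solution $U$ of \eqref{free} with $U(0)=v$ exists on $[0,s]$, then $U(s)\in\overline{\cR^\omega_{t+s}(u_0)}$.
\end{itemize}
Moreover, $\cJ$ is closed in $H^1$ and stable under addition.
\end{lemma}
\begin{proof}
Take $v_n\in\cR^\omega_{t_n}(u_0)$ with $(t_n,v_n)\to(t,v)$. Suppose a control drives $v$ to $w'$ in time $s'$. By Lemma \ref{pert}, for large $n$ the same control drives $v_n$ to a state that tends to $w'$. Hence $(t+s',w')\in\cK(u_0)$, and i) follows on letting $(s',w')\to(s,w)$.

For ii), $U$ extends slightly beyond time $s$. Let $v_n$ evolve without control for the time $t+s-t_n$, and apply Lemma \ref{pert} again. The last assertion follows from i) and the closedness of $\cK(u_0)$.
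\end{proof}

\subsection{Three fast waves: Creating a source on a segment}
Write $x=(y,z)\in\R\times\R^2$. Assume that $(y_-,0)$ and $(y_+,0)$ belong to $\omega$, where $y_-<0<y_+$. Fix $r>0$ so small that $2r<\min(|y_-|,y_+)$ and
\[
P:=\big\{(y,z):\ \min(|y-y_-|,|y-y_+|)\le3r,\ |z|\le3r\big\}\subset\omega .
\]
Let $O=\{|y|<r,\ |z|<r\}$. The main step in the proof of Theorem \ref{hull} is the following.

\begin{proposition}\label{segment}
For any $\alpha_1,\alpha_3,\alpha_4\in C^\infty_c(O)$, the function
\begin{equation}\label{g}
g(y,z)=\frac{3\mu}{2i}\int_\R\alpha_1(y-s,z)^2\,\overline{\alpha_3(y-3s,z)}^{\,2}\,\alpha_4(y-4s,z)\,ds
\end{equation}
is an admissible jump.
\end{proposition}

\begin{proof}
Fix $u_0\in H^1$ and let $U$ be the local solution of \eqref{free}. For a large parameter $k$, set
\[
\Lambda=k^{1/200},\qquad \tau=\Lambda/k,\qquad I=[0,\tau].
\]
We construct a solution $u$ of \eqref{eq} on $I$ such that $u(\tau)\to u_0+g$ in $H^1$ as $k\to\infty$. Constants may depend on $u_0$, on the $\alpha_j$ and on the geometry. They do not depend on $k$ or on the index $m$ introduced below.

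We need some cut-off functions, all smooth and with values in $[0,1]$. For $j=1,2,3$, let
\[
Q_j=[y_--jr,\,y_++jr]\times\{|z|\le jr\}.
\]
Let $\zeta_j(y)$ equal $1$ on $[y_--(j-1)r,\,y_++(j-1)r]$ and vanish outside $[y_--jr,\,y_++jr]$. For $j=2,3$, let $\chi_j=\zeta_j(y)\eta_j(z)$, where $\eta_j=1$ for $|z|\le(j-1)r$ and $\eta_j=0$ for $|z|\geq jr$. Then
\begin{equation}\label{chi}
\chi_j=1\text{ on }Q_{j-1},\qquad\supp\chi_j\subset Q_j,\qquad\supp\partial_y\chi_j\subset P .
\end{equation}
Finally, let $\gamma\in C_c^\infty(\omega)$ equal $1$ on $P$.

\medskip
\noindent\textbf{Step 1:} \textit{The three waves and their interaction.}
\smallskip

For $j\in\{1,3,4\}$, put $a_j(s,x)=\zeta_1(y)\alpha_j(y-js,z)$. These functions are supported in $(-s_0,s_0)\times Q_1$ for some $s_0>0$. We use the fast time $s=2kt-s_0$ and the phases $\Theta_{m,n}=e^{i(mky-nk^2t)}$. For a smooth function $b=b(s,x)$,
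\begin{equation}\label{wkb}
(i\partial_t+\Delta)(\Theta_{m,n}b)=\Theta_{m,n}\big[(n-m^2)k^2b+2ik(\partial_s+m\partial_y)b+\Delta b\big].
\end{equation}
Define
\[
v=k^{1/5}\sum_{j\in\{1,3,4\}}\Theta_{j,j^2}\,a_j,\qquad\text{so that}\qquad N(v)=k\sum_{m,n}\Theta_{m,n}F_{m,n}(s,x).
\]
The last sum is finite and involves only $|m|\le10$. The functions $F_{m,n}$ are smooth, independent of $k$, and supported in $(-s_0,s_0)\times Q_1$.

Let us compute $F_{0,0}$. In a monomial of $v^3\bar v^2$, let $p_j$ be the number of factors $a_j$ minus the number of factors $\bar a_j$. The monomial contributes to $F_{0,0}$ exactly when
\[
p_1+p_3+p_4=1,\qquad p_1+3p_3+4p_4=0,\qquad p_1+9p_3+16p_4=0 .
\]
The only solution is $(p_1,p_3,p_4)=(2,-2,1)$, which accounts for all five factors. Hence $F_{0,0}=3\mu\,a_1^2\bar a_3^2a_4$. On its support, $|y-s|<r$ and $|y-3s|<r$, so $|y|<2r$ and $\zeta_1(y)=1$.

Next define the corrector $c=\sum_{m,n}\Theta_{m,n}c_{m,n}$ by
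\[
c_{m,n}=\frac{F_{m,n}}{k(n-m^2)}\quad(n\ne m^2),\qquad
c_{m,m^2}=\frac{\zeta_1(y)}{2i}\int_{-\infty}^sF_{m,m^2}\big(s',y-m(s-s'),z\big)\,ds' .
\]
All the $c_{m,n}$ are supported in $Q_1$ with respect to $x$ and vanish for $s\le-s_0$. They and their derivatives are bounded uniformly in $k$. For $s\geq s_0+y_+-y_-+2r$ they all vanish, except $c_{0,0}$, which equals $g$. Thus there is a time $t_1=O(1/k)$ such that
\begin{equation}\label{ends}
v(0)=c(0)=0,\qquad v(t)=0\ \text{ and }\ c(t)=g\quad\text{for }t\geq t_1 .
\end{equation}
By \eqref{wkb},
\begin{equation}\label{approx}
(i\partial_t+\Delta)(v+c)=N(v)+f_1+e .
\end{equation}
Here $f_1$ collects the terms that contain $\zeta_1'$ or $\zeta_1-1$ as a result of applying $2ik(\partial_s+m\partial_y)$ to $a_m$ and $c_{m,m^2}$. It is smooth and supported in $P$. The remaining error is
\[
e=k^{1/5}\sum_j\Theta_{j,j^2}\Delta a_j+\sum_{m,n}\Theta_{m,n}\Delta c_{m,n}+\sum_{n\ne m^2}\frac{2i\,\Theta_{m,n}}{n-m^2}(\partial_s+m\partial_y)F_{m,n}.
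\]
Its coefficients are supported in $Q_1$ and are $O(k^{1/5})$ in $H^1$. For $t\geq t_1$, only the term $\Delta c_{0,0}=\Delta g$ remains.

\medskip
\noindent\textbf{Step 2:} \textit{An exact solution, with a damping for each wave number.}
\smallskip

We represent functions by sequences $w=(w_m)_{m\in\mathbb Z}$ of functions of $(t,x)$, the function represented being $\sum_me^{imky}w_m$. Sequences are multiplied by convolution in $m$ and conjugated by $(\bar w)_m=\overline{w_{-m}}$. These operations correspond to the product and conjugation of the functions represented. The formulas of Step 1 define sequences $v$, $c$ and $e$, with indices $|m|\le10$; the factors $e^{-ink^2t}$ are included in the coefficients. We regard $U$ and $g$ as sequences with the single index $m=0$.

Let $W=U+v+c$. We shall solve the system
\begin{equation}\label{sys}
L_mw_m=G(w)_m,\qquad w_m(0)=0\qquad(m\in\mathbb Z),
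\end{equation}
where
\begin{align*}
L_m&=i\partial_t+\Delta+2imk\partial_y-m^2k^2+ik\Lambda|m|\gamma,\\
G(w)&=N(W+w)-N(U)-N(v)-e .
\end{align*}
Put $\langle m\rangle=1+|m|$ and $|b|_m=\|\nabla b\|_{L^2}+\Lambda^2\langle m\rangle\|b\|_{L^2}$. For a sequence $w$, set
\[
[w]_\infty=\sum_m\langle m\rangle\sup_I|w_m|_m,\qquad
[w]_1=\sum_m\langle m\rangle\int_I|w_m|_m\,dt,\qquad
[w]_S=\sum_m\|w_m\|_{S(I)} .
\]
Let $Y$ be the Banach space of sequences in $X(I)$ with finite norm $\|w\|_Y=[w]_\infty+\Lambda^{-2}[w]_S$.

\smallskip
\emph{Linear estimate.} Let $F\in L^1(I;H^1)$. Since the damping is a bounded operator on $H^1$, the problem $L_mb=F$, $b(0)=0$, has a unique solution in $C(I;H^1)$. As $\gamma\geq0$, we have $\|b\|_{L^\infty L^2}\le\|F\|_{L^1L^2}$. Apply the same inequality to
\[
L_m\nabla b=\nabla F-ik\Lambda|m|\,b\nabla\gamma
\]
and use $k\Lambda\tau=\Lambda^2$. This gives $\sup_I|b|_m\le C\int_I|F|_m\,dt$. Now apply Lemma \ref{str} to $e^{im^2k^2t}b(t,y+2mkt,z)$, treating the damping as a source:
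\[
\|b\|_{S(I)}\le C\big(\|F\|_{L^1H^1}+\Lambda^2|m|\,\|b\|_{L^\infty H^1}\big)\le C\Lambda^2\langle m\rangle\int_I|F|_m\,dt .
\]
Summing over $m$, the solution of $L_mw_m=F_m$, $w_m(0)=0$, satisfies
\begin{equation}\label{linY}
\|w\|_Y\le C[F]_1 .
\end{equation}

\emph{Nonlinear estimates.} Consider a product of five coefficients $b_1,\dots,b_5$, with indices $m_1,\dots,m_5$ and total index $m$. If $\langle m\rangle\le51\langle m_1\rangle$, then \eqref{alg} gives
\begin{equation}\label{prod}
\langle m\rangle\int_I|b_1\cdots b_5|_m\,dt\le C\langle m_1\rangle\sup_I|b_1|_{m_1}\prod_{l=2}^5\|b_l\|_{S(I)} .
\end{equation}
The condition holds whenever $|m_l|\le\max(|m_1|,10)$ for all $l$. By Step 1, and since $v$ vanishes after a time $O(1/k)$,
\begin{gather*}
[v]_S\le Ck^{1/5-1/4}=C\Lambda^{-10},\qquad [c]_S\le C\tau^{1/4}\le C\Lambda^{-10},\qquad [U]_S\to0,\\
[U]_\infty+[c]_\infty\le C\Lambda^2,\qquad [e]_1\le C\Lambda^2k^{1/5}\tau\le C\Lambda^{-8}.
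\end{gather*}
Each monomial of $N(W)-N(U)-N(v)$ has five factors among $U,v,c$ and their conjugates, which are neither all $U$ nor all $v$. It therefore has one factor in $\{U,c\}$ and another in $\{v,c\}$. Taking the former as $b_1$ in \eqref{prod}, we get
\begin{equation}\label{G0}
[G(0)]_1\le C\Lambda^{-8}.
\end{equation}
Each monomial of $G(w)-G(w')$ has one factor $w-w'$ and four factors among $W,w,w'$, up to conjugation. In each term of the convolution, take as $b_1$ a coefficient of largest $|m_l|$ among those coming from $w$, $w'$ or $w-w'$. With $\theta=[W]_S+[w]_S+[w']_S$, this yields
\begin{equation}\label{Gdiff}
[G(w)-G(w')]_1\le C\theta^4[w-w']_\infty+C\theta^3\big([w]_\infty+[w']_\infty\big)[w-w']_S .
\end{equation}
On the ball of radius $\Lambda^{-4}$ in $Y$, we have $\theta\le[W]_S+2\Lambda^{-2}\to0$, and the right-hand side of \eqref{Gdiff} is $o(1)\|w-w'\|_Y$. By \eqref{linY}, \eqref{G0} and the contraction principle, for large $k$ system \eqref{sys} has a solution with
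\begin{equation}\label{wbound}
[w]_\infty\le\Lambda^{-4},\qquad[w]_S\le\Lambda^{-2}.
\end{equation}

Write $G_m=G(w)_m$ from now on, and define the functions
\[
u=U+v+c+\sum_me^{imky}w_m,\qquad f_2=-ik\Lambda\gamma\sum_m|m|e^{imky}w_m .
\]
For fixed $k$, both series converge in $C(I;H^1)$, and $\sum_me^{imky}G_m$ converges in $L^1(I;H^1)$. Hence $u\in X(I)$ by Lemma \ref{str}. By \eqref{approx} and \eqref{sys}, $u$ solves \eqref{eq} with the control $f_1+f_2\in C(I;H^1_0(\omega))$. Moreover, by \eqref{ends},
\begin{equation}\label{final}
\|u(\tau)-U(\tau)-g\|_{H^1}\le[w]_\infty+kZ(\tau),\qquad Z(t):=\sum_m|m|\,\|w_m(t)\|_{L^2}.
\end{equation}
Since $U(\tau)\to u_0$, it remains to prove that $kZ(\tau)\to0$. This does not follow from \eqref{wbound}, and it is here that the damping is needed.

\medskip
\noindent\textbf{Step 3:} \textit{The oscillating modes are negligible outside $Q_2$.}
\smallskip

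For a smooth function $\psi(x)\geq0$ that is bounded together with its gradient, \eqref{sys} gives
\begin{equation}\label{energy}
\begin{split}
\frac12\frac{d}{dt}\|\psi w_m\|_{L^2}^2={}&k\int\big(2m\,\partial_y\psi-\Lambda|m|\gamma\psi\big)\psi|w_m|^2\,dx\\
&+\im\int\psi\,\overline{w_m}\,\big(2\nabla\psi\cdot\nabla w_m+\psi G_m\big)\,dx .
\end{split}
\end{equation}
Take $\psi=\psi_0:=d^{201}$, where $d=1-\chi_2$. This function vanishes on $Q_1$ and equals $1$ outside $Q_2$. By \eqref{chi},
\[
2|\partial_y\psi_0|-\Lambda\gamma\psi_0\le\gamma\,d^{200}(C-\Lambda d)\le C'\Lambda^{-200}=C'/k,
\]
because the middle expression is nonpositive unless $d\le C/\Lambda$. It follows from \eqref{energy} that
\begin{equation}\label{outer}
\|\psi_0w_m(t)\|_{L^2}\le C\tau\sup_I|w_m|_m+\int_0^t\|\psi_0G_m\|_{L^2}\,dt' .
\end{equation}

Let $Z_0(t)=\sum_m|m|\,\|\psi_0w_m(t)\|_{L^2}$ and
\[
\beta(t)=5\Big(\|U(t)\|_{L^\infty}+\|g\|_{L^\infty}+\sum_m\|w_m(t)\|_{L^\infty}\Big)^4 .
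\]
By \eqref{wbound}, $\int_I\beta\,dt\to0$. Outside $Q_1$ the sequences $v,c,e$ vanish, so there $G_m=N(U+w)_m$ for $m\ne0$. In each term of this convolution we use $|m|\le\sum_l|m_l|$, and we recall that $U$ has index zero. We obtain
\begin{equation}\label{tame}
\sum_m|m|\,\|\psi_0G_m(t)\|_{L^2}\le\beta(t)Z_0(t).
\end{equation}
Multiply \eqref{outer} by $|m|$, sum over $m$ and apply Gronwall's lemma. The result is
\begin{equation}\label{Z0}
\sup_IZ_0\le C\tau[w]_\infty\le C\Lambda^{-3}/k .
\end{equation}

\medskip
\noindent\textbf{Step 4:} \textit{The oscillating modes decay inside $Q_2$.}
\smallskip

For $m\ne0$, take in \eqref{energy} the weight $\psi_m=\exp(-\sgn(m)\,y\chi_3)$. It is bounded above and below by positive constants. For large $k$, \eqref{chi} gives $2y\partial_y\chi_3+\Lambda\gamma\geq0$. Since also $\chi_3\geq1-\psi_0\geq0$,
\[
2m\,\partial_y\psi_m-\Lambda|m|\gamma\psi_m=-|m|\big(2\chi_3+2y\partial_y\chi_3+\Lambda\gamma\big)\psi_m\le-2(1-\psi_0)\psi_m .
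\]
Therefore
\begin{equation}\label{inner}
\frac{d}{dt}\|\psi_mw_m\|_{L^2}+2k\|\psi_mw_m\|_{L^2}\le C\big(k\|\psi_0w_m\|_{L^2}+\|\nabla w_m\|_{L^2}+\|G_m\|_{L^2}\big).
\end{equation}
For $t\geq t_1$ and $m\ne0$, we have $G_m=N(U+g+w)_m$ in all of $\R^3$. As in \eqref{tame}, this gives $\sum_m|m|\,\|G_m\|_{L^2}\le\beta Z$ on $[t_1,\tau]$. Integrate \eqref{inner}, multiply by $|m|$, and sum using \eqref{wbound} and \eqref{Z0}. For $t\in[t_1,\tau]$ we get
\[
e^{2kt}Z(t)\le Ce^{2kt_1}Z(t_1)+C\frac{\Lambda^{-3}}{k}e^{2kt}+C\int_{t_1}^t\beta(t')e^{2kt'}Z(t')\,dt' .
\]
Here $kt_1\le C$, $Z(t_1)\le1$ and $k\tau=\Lambda$. Gronwall's lemma now gives
\[
kZ(\tau)\le Cke^{-2\Lambda}+C\Lambda^{-3}\longrightarrow0 .
\]
In view of \eqref{final}, the proposition is proved.
\end{proof}

\subsection{From segments to the convex hull: Proof of Theorem \ref{hull}}
Let $\omega'$ be the union of all segments with both endpoints in $\omega$. It is open and contains $\omega$. The set $(\omega')'$ consists of the convex combinations of four points of $\omega$, so $(\omega')'=\conv\omega$ by Carath\'eodory's theorem.

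\medskip
\noindent\textbf{Step 1:} \textit{Every element of $C_c^\infty(\omega')$ is an admissible jump.}
\smallskip

As $\omega$ is open, each point of $\omega'$ lies strictly between two points of $\omega$. After a rigid motion, the point is the origin and we are in the setting of Proposition \ref{segment}. By a partition of unity and Lemma \ref{concat}, it suffices to prove that $C_c^\infty(O)\subset\cJ$.

Let $\Phi\in C_c^\infty(O)$. Take a nonzero $\vartheta\geq0$ in $C_c^\infty(-\delta,\delta)$, with $\delta$ small. The function
\[
\varrho(y)=\int_\R\vartheta(y-s)^2\vartheta(y-3s)^2\vartheta(y-4s)\,ds
\]
is smooth, nonnegative, nonzero and supported in $[-2\delta,2\delta]$. We normalize $\vartheta$ so that $\int\varrho=1$. Let $\eta\in C_c^\infty(\{|z|<r\})$ equal $1$ on the $z$-projection of $\supp\Phi$. For $y_0$ in the $y$-projection of $\supp\Phi$, choose
\[
\alpha_1=\alpha_3=\vartheta(y-y_0)\eta(z),\qquad\alpha_4=\frac{2i}{3\mu}\,\vartheta(y-y_0)\Phi(y_0,z).
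\]
Then \eqref{g} shows that $\varrho(y-y_0)\Phi(y_0,z)\in\cJ$. By Riemann sums and Lemma \ref{concat}, $\int\varrho(y-y_0)\Phi(y_0,z)\,dy_0\in\cJ$. Letting $\delta\to0$, we get $\Phi\in\cJ$.

\medskip
\noindent\textbf{Step 2:} \textit{Proof of i).}
\smallskip

It suffices to prove that $\cR_T^{\omega'}(u_0)\subset\overline{\cR^\omega_T(u_0)}$, and then to apply this inclusion also to $\omega'$ in place of $\omega$. Let $u$ be a solution on $[0,T]$ with a control $f$ in $\omega'$. By density and Lemma \ref{pert}, we may assume $f\in C_c^\infty((0,T)\times\omega')$.

Let $t_j=jT/n$ and define
\[
b_n(t)=-i\int_{t_{j-1}}^tf(t')\,dt'\qquad\text{for }t\in[t_{j-1},t_j).
\]
Then $b_n=O(1/n)$ in $L^\infty(0,T;H^3)$, and $b_n=0$ on the last interval when $n$ is large. The function $U_n=u-b_n$ has a jump belonging to $C_c^\infty(\omega')$ at each $t_j$, $1\le j\le n-1$. Between these times,
\[
(i\partial_t+\Delta)U_n=N(U_n)-e_n,\qquad e_n=N(U_n)-N(u)+\Delta b_n .
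\]
By \eqref{lip}, $e_n\to0$ in $L^1(0,T;H^1)$. Lemma \ref{pert} ii), with $U=U_n$, $e=e_n$ and $w_0=0$, provides $w_n\to0$ in $X([0,T])$. The function $U_n+w_n$ starts at $u_0$, solves the uncontrolled equation between the times $t_j$, and has the same jumps as $U_n$. These jumps are admissible by Step 1. Repeated use of Lemma \ref{concat} i), followed by Lemma \ref{concat} ii) on the last interval, gives $u(T)+w_n(T)\in\overline{\cR^\omega_T(u_0)}$. We conclude by letting $n\to\infty$.

\medskip
\noindent\textbf{Step 3:} \textit{Proof of ii) and iii).}
\smallskip

Let $g\in C_c^\infty(\conv\omega)$ and let $U$ solve \eqref{free}. By \eqref{lip}, the function $U(t)+tg/T$ solves the equation with control $ig/T$, up to an error that tends to zero in $L^1(0,T;H^1)$ as $T\to0$. Lemma \ref{pert} gives $u_0+g\in\cR_0^{\conv\omega}(u_0)$. By i), this set equals $\cR^\omega_0(u_0)$, which is closed.

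Now any $H^1$ function vanishing a.e. outside the open convex set $\conv\omega$ is a limit of such functions $g$: truncate it, contract its support towards a point of $\conv\omega$, and mollify. This proves ii).

Finally, suppose that $\conv\omega=\R^3$ and let $u_1\in H^1$. By ii), $(0,0)\in\cK(u_0)$ and $(0,u_1)\in\cK(0)$. Since the solution may rest at zero, Lemma \ref{concat} i) gives $(T-s,u_1)\in\cK(u_0)$ for $0<s<T$. Let $U_1$ be the uncontrolled solution starting at $u_1$. For small $s$, Lemma \ref{concat} ii) gives $U_1(s)\in\overline{\cR^\omega_T(u_0)}$. Letting $s\to0$ proves iii).\qed

\section{Obstructions outside the convex hull}\label{Sec4}
In this section $\mu=1$ and $\conv\omega$ contains no straight line. After a translation, $0\in\omega$.

\subsection{A Morawetz estimate independent of the control}
The geometric assumption is used only through the following lemma.

\begin{lemma}\label{geom}
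For every $x_*\notin\overline{\conv\omega}$ there are $\rho\geq1$ and $\nu\in\R^3$ such that $\rho+\nu\cdot x_*<0$ and
\begin{equation}\label{conic}
|x|\le\rho+\nu\cdot x\qquad\text{for all }x\in\omega .
\end{equation}
\end{lemma}
\begin{proof}
The set $K=\overline{\conv\omega}$ is the intersection of the closed half-spaces that contain it. Their normals span $\R^3$. Otherwise $K$, and hence its interior $\conv\omega$, would be invariant under translations along a line. So there are affine functions $l_1,l_2,l_3$, nonnegative on $K$, with independent linear parts. Then
\[
1+|x|\le C\big(1+l_1(x)+l_2(x)+l_3(x)\big)\qquad\text{on }K .
\]
Add to the right-hand side a large multiple of an affine function that is nonnegative on $K$ and negative at $x_*$. The sum has the form $\rho+\nu\cdot x$, and $\rho\geq1$ because $0\in K$.
\end{proof}

Let $h$ be the convex $C^5$ function on $\R$ defined by
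\[
h(s)=0\ \text{ for }s\le1,\qquad h''(s)=c_0(s-1)_+^4(2-s)_+^4,\qquad\int_\R h''=1 .
\]
Then $h(s)\geq s-\frac32$, with equality for $s\geq2$. Also $0\le h'\le1$ and $-\frac32\le h-sh'\le0$. For $\sigma=s-1\in[0,1]$,
\begin{equation}\label{hb}
h'(s)\geq c\,\sigma^5,\qquad|h^{(j)}(s)|\le C\sigma^2\quad(1\le j\le4).
\end{equation}

Given $\varepsilon>0$, $\rho\geq1$ and $\nu\in\R^3$, put $q_0(t)=\rho+\varepsilon t$ and $q(t,x)=q_0(t)+\nu\cdot x$ for $t\geq0$. Define
\[
a(t,x)=\begin{cases}q\,h(|x|/q)&\text{if }q>0,\\ |x|-\frac32q&\text{if }|x|>2q,\end{cases}
\qquad
\kappa(t,x)=\begin{cases}h'(|x|/q)&\text{if }q>0,\\ 1&\text{if }|x|>2q.\end{cases}
\]
The two regions cover $[0,\infty)\times\R^3$, and the formulas agree on their intersection. Both functions vanish where $|x|\le q$, so that
\begin{equation}\label{far}
|x|\geq\frac{q_0(t)}{1+|\nu|}\qquad\text{on }\supp a\cup\supp\kappa .
\end{equation}
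The derivatives of $a$ of orders $1$ to $4$ are bounded, uniformly in $\rho\geq1$. For $v\in H^1$, set
\[
\cM(t,v)=\int_{\R^3}\Big(\partial_ta\,|v|^2+2\nabla a\cdot\im(\bar v\nabla v)\Big)\,dx .
\]
In the rest of this subsection, constants depend only on $\varepsilon$ and $\nu$. By \eqref{far},
\begin{equation}\label{Mb}
|\cM(t,v)|\le C\int_{|x|\geq\rho/(1+|\nu|)}\big(|v|^2+|\nabla v|^2\big)\,dx\qquad\text{for all }t\geq0 .
\end{equation}

\begin{proposition}\label{mor}
Assume \eqref{conic}, and let $u$ be a solution of \eqref{eq} on $[0,T]$, with any control. Then
\begin{equation}\label{mor1}
\int_0^T\!\!\int_{\R^3}\frac{\kappa\,|u|^6}{|x|}\,dx\,dt\le C\big(\|u(0)\|^2_{H^1}+\|u(T)\|_{H^1}^2+T\big).
\end{equation}
Moreover, there is $\rho_0=\rho_0(\varepsilon,\nu)$ such that, if $\rho\geq\rho_0$,
\begin{equation}\label{mor2}
\cM(T,u(T))\geq\cM(0,u(0))-C\rho^{-1/16}\big(1+\|u(0)\|^2_{L^2}\big).
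\end{equation}
The constants do not depend on $T$ or on the control.
\end{proposition}

\begin{proof}
\noindent\textbf{Step 1:} \textit{The Morawetz identity.}
\smallskip

Let $p=2\im(\bar u\nabla u)$. The local laws for mass and momentum are
\begin{align*}
\partial_t|u|^2+\operatorname{div}p&=2\im(\bar uf),\\
\partial_tp_j+4\sum_l\partial_l\re(\partial_j\bar u\,\partial_lu)-\partial_j\Delta|u|^2+\tfrac43\partial_j|u|^6&=2\re(\bar f\partial_ju-\bar u\,\partial_jf).
\end{align*}
Write $D=(\partial_t,\nabla)$ and $\mathbf u=(u,-2i\nabla u)\in\mathbb C^4$. By \eqref{conic}, $Da$ and $\kappa$ vanish on $\omega$, while $f$ and $\nabla f$ vanish a.e. outside $\omega$. The control therefore drops out when we test these laws against $Da$ and $\kappa^2$. With $B(t)=\int\kappa^2|u|^2\,dx$, we obtain
\begin{align}
\frac{d}{dt}\cM(t,u(t))&=\int\Big(D^2a(\mathbf u,\bar{\mathbf u})+\tfrac43\Delta a\,|u|^6-\Delta^2a\,|u|^2\Big)\,dx,\label{id1}\\
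B'(t)&=2\re\int\kappa\,\bar u\,D\kappa\cdot\mathbf u\,dx .\label{id2}
\end{align}
To justify these identities in $H^1$, regard $u$ as a solution of the linear equation with source $N(u)+f\in L^1(0,T;H^1)$. Approximate the datum and the source by smooth, rapidly decreasing functions, and pass to the limit in the integrated linear identities. The contribution of $N(u)$ to \eqref{id1} is then $-\frac43\int\nabla a\cdot\nabla|u|^6\,dx$, which can be integrated by parts since $|u|^6\in L^1(0,T;W^{1,1})$.

Let $\Sigma_t=\{x:\ q<|x|<2q\}$. In $\Sigma_t$, write $s=|x|/q$, $\sigma=s-1$ and $\ell=D|x|-sDq$, so that $Ds=\ell/q$. Direct differentiation gives
\[
D\kappa=\mathbf 1_{\Sigma_t}\frac{h''(s)}{q}\,\ell,\qquad
D^2a=\kappa\,D^2|x|+\mathbf 1_{\Sigma_t}\frac{h''(s)}{q}\,\ell\otimes\ell .
\]
Since $|x|$ is convex, it follows that
\[
\int D^2a(\mathbf u,\bar{\mathbf u})\,dx\geq Q(t):=\int_{\Sigma_t}\frac{h''(s)}{q}|\ell\cdot\mathbf u|^2\,dx,
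\]
and that
\[
\Delta a=\frac{2\kappa}{|x|}+\mathbf 1_{\Sigma_t}\frac{h''(s)}{q}\Big|\frac{x}{|x|}-s\nu\Big|^2\geq\frac{2\kappa}{|x|}.
\]
The function $1/|x|$ is harmonic away from the origin, so $\Delta^2a=0$ outside $\Sigma_t$. In $\Sigma_t$, $q$ is comparable to $|x|$ and $|\nabla^js|\le C|x|^{-j}$ for $j=1,2$. Hence $|\Delta^2a|\le C_1\sigma^2|x|^{-3}$ there, by \eqref{hb}. Thus \eqref{id1} implies
\begin{equation}\label{id3}
\frac{d}{dt}\cM(t,u(t))\geq Q(t)+2\int\frac{\kappa|u|^6}{|x|}\,dx-C_1\int_{\Sigma_t}\frac{\sigma^2|u|^2}{|x|^3}\,dx .
\end{equation}

\medskip
\noindent\textbf{Step 2:} \textit{Proof of \eqref{mor1}.}
\smallskip

Young's inequality with exponents $3$ and $\frac32$, together with $\kappa\geq c\sigma^5$, gives in $\Sigma_t$
\begin{equation}\label{young}
C_1\frac{\sigma^2|u|^2}{|x|^3}\le\frac{\kappa|u|^6}{|x|}+C\frac{\sigma^{1/2}}{|x|^4}.
\end{equation}
By \eqref{far}, $\int_{\Sigma_t}|x|^{-4}\,dx\le C/q_0(t)\le C$. Insert \eqref{young} into \eqref{id3}, integrate in time and use \eqref{Mb}. This proves \eqref{mor1}.

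\medskip
\noindent\textbf{Step 3:} \textit{Proof of \eqref{mor2}.}
\smallskip

The error $C/q_0(t)$ of Step 2 is not integrable on $[0,\infty)$, so we now use \eqref{young} only where $\sigma\le q_0^{-1/8}$. In the rest of $\Sigma_t$ we use $\sigma^2\le q_0\sigma^{10}\le Cq_0\kappa^2$. With \eqref{far}, inequality \eqref{id3} becomes
\begin{equation}\label{id4}
\frac{d}{dt}\cM(t,u(t))\geq Q(t)-Cq_0^{-17/16}-Cq_0^{-2}B(t).
\end{equation}
The control can make $B$ large, but only by making $\int Q\,dt$ large as well. Indeed, $q\geq cq_0$ in $\Sigma_t$, so \eqref{id2} and the Cauchy--Schwarz inequality give $|B'|\le Cq_0^{-1/2}B^{1/2}Q^{1/2}$. Integrating the resulting bound for the derivative of $B^{1/2}$, we find
\[
B(t)\le2\|u(0)\|_{L^2}^2+C\log\Big(\frac{q_0(t)}{\rho}\Big)\int_0^TQ\,dt'\qquad(0\le t\le T).
\]
Since $\int_0^\infty q_0^{-2}\big(1+\log(q_0/\rho)\big)\,dt=2/(\varepsilon\rho)$, integration of \eqref{id4} yields
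\[
\cM(T,u(T))-\cM(0,u(0))\geq\Big(1-\frac C\rho\Big)\int_0^TQ\,dt-C\rho^{-1/16}-\frac C\rho\|u(0)\|_{L^2}^2 .
\]
For large $\rho$ the first term on the right is nonnegative, and \eqref{mor2} follows.
\end{proof}

\subsection{Small time: Proof of Theorem \ref{main}}
One inclusion is Theorem \ref{hull} ii). For the other, let $u^n$ be solutions of \eqref{eq} on $[0,T_n]$, with $T_n\to0$, $u^n(0)=u_0$ and $u^n(T_n)\to u_1$ in $H^1$.

Let $x_*\notin\overline{\conv\omega}$. Take $\rho,\nu$ from Lemma \ref{geom} and $\varepsilon=1$. There is a ball $B_*$ centered at $x_*$ and disjoint from $\omega$ such that $q<0$, and hence $\kappa=1$, on $[0,T_n]\times B_*$ for large $n$. By \eqref{mor1}, the integrals $\int_0^{T_n}\!\int_{B_*}|u^n|^6\,dx\,dt$ are bounded. For $\phi\in C_c^\infty(B_*)$, the equation and H\"older's inequality give
\[
\Big|\int\big(u^n(T_n)-u_0\big)\phi\,dx\Big|\le C\int_0^{T_n}\!\!\int_{B_*}\big(|u^n|+|u^n|^5\big)\,dx\,dt\le C\big(T_n^{5/6}+T_n^{1/6}\big)\to0 .
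\]
Thus $u_1=u_0$ a.e. outside $\overline{\conv\omega}$. The boundary of a convex set has measure zero, so the proof is complete.\qed

\subsection{Large time: Proof of Theorem \ref{large}}\mbox{}

\smallskip
\noindent\textbf{Step 1:} \textit{Proof of i).}
\smallskip

Let $\mathcal G$ be the closure in $H^1\times H^1$ of the set of all pairs $(u(0),u(T))$, where $T>0$ and $u$ solves \eqref{eq} with some control. If $u$ is such a solution, so is $\bar u(T-\cdot)$. Hence $(v,w)\in\mathcal G$ if and only if $(\bar w,\bar v)\in\mathcal G$. It therefore suffices to show that, for every $u_*$, the closed set $\{v:\ (v,u_*)\in\mathcal G\}$ has empty interior.

Fix $u_0\in H^1$ and $\delta>0$. Take $\varepsilon=1$. By Lemma \ref{geom}, we can fix $\nu$ such that \eqref{conic} holds for all large $\rho$. Let $\xi$ be a unit vector orthogonal to $\nu$. Choose a nonzero real $\chi\in C_c^\infty(\R^3)$ such that $\phi=e^{i\xi\cdot x}\chi$ satisfies $\|\phi\|_{H^1}<\delta$, and set $\eta=\frac1{10}\|\chi\|^2_{L^2}$. By \eqref{Mb}, we can fix $\rho\geq\rho_0$ so large that \eqref{conic} holds and
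\[
|\cM(0,u_0)|\le\eta,\qquad\sup_{t\geq0}|\cM(t,u_*)|\le\eta,\qquad C\rho^{-1/16}\big(1+(\|u_0\|_{L^2}+\delta)^2\big)\le\eta,
\]
where $C$ is the constant in \eqref{mor2}.

Let $v_R=u_0+\phi(\cdot-R\xi)$. For large $R$ and $t=0$, we have $|x|>2q$ on the support of the second term. There $\partial_ta=-\frac32$ and $\nabla a=\xi-\frac32\nu+O(1/R)$. The cross terms with $u_0$ tend to zero, so as $R\to\infty$,
\[
\cM(0,v_R)\longrightarrow\cM(0,u_0)+\Big(2-\frac32\Big)\|\chi\|^2_{L^2}\geq4\eta .
\]
Fix $R$ with $\cM(0,v_R)\geq3\eta$. Suppose that solutions $u^n$ satisfy $u^n(0)\to v_R$ and $u^n(T_n)\to u_*$. The quadratic forms $\cM(t,\cdot)$ are bounded on $H^1$ uniformly in $t$, so \eqref{mor2} gives
\[
\eta\geq\limsup_n\cM(T_n,u^n(T_n))\geq3\eta-\eta,
\]
a contradiction. Hence $(v_R,u_*)\notin\mathcal G$, while $\|v_R-u_0\|_{H^1}<\delta$.

\medskip
\noindent\textbf{Step 2:} \textit{Proof of ii).}
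\smallskip

By \cite{CKSTT}, $U$ is global and belongs to $L^{10}(\R\times\R^3)$. By the Strichartz estimates, $e^{-it\Delta}U(t)$ then converges in $H^1$, and the limit $u_+$ is nonzero by conservation of mass. Recall also that, for $v\in L^2$ and the unitary Fourier transform,
\[
\Big\|e^{it\Delta}v-(2it)^{-3/2}e^{i|x|^2/4t}\,\widehat v\Big(\frac{x}{2t}\Big)\Big\|_{L^2}\to0\qquad\text{as }t\to+\infty .
\]

Fix $\varepsilon>0$, and take $\nu=0$ and $\rho=\varepsilon t_0$. Since $\omega$ is bounded, \eqref{conic} holds and $\rho\geq\rho_0$ when $t_0$ is large. At time $0$, with $s=|x|/(\varepsilon t_0)$,
\[
\partial_ta=\varepsilon\big(h(s)-sh'(s)\big),\qquad\nabla a=h'(s)\frac{x}{|x|}.
\]
Apply the asymptotic formula above to $u_+$ and $\nabla u_+$, and change variables by $x=2t_0\xi$. The terms containing $h'$ cancel, and we find
\[
\lim_{t_0\to+\infty}\cM(0,U(t_0))=\int\varepsilon h\Big(\frac{2|\xi|}{\varepsilon}\Big)|\widehat u_+(\xi)|^2\,d\xi\geq2\|u_+\|^2_{\dot H^{1/2}}-\frac{3\varepsilon}{2}\|u_+\|^2_{L^2}.
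\]
On the other hand, $\partial_ta\le0$ and $|\nabla a|\le1$ at all times, so $\cM(T,v)\le2\|v\|_{L^2}\|\nabla v\|_{L^2}$. By \eqref{mor2}, every $v\in\cR^\omega_\infty(U(t_0))$ satisfies
\[
2\|v\|_{L^2}\|\nabla v\|_{L^2}\geq\cM(0,U(t_0))-C_\varepsilon\,t_0^{-1/16}\big(1+\|u_+\|_{L^2}^2\big).
\]
Let $t_0\to+\infty$ and then $\varepsilon\to0$.\qed

\section{Comments and open issues}\label{Sec5}
We first relate the results to the questions raised in \cite{BCCD}.

\begin{itemize}
\item Suppose that $\omega$ contains the exterior of a ball. By \cite[Theorem 1.1]{BCCD}, for each positive time there is a neighborhood of zero in $H^1$ whose elements can be driven to zero in that time. Theorem \ref{hull} iii) brings any datum into that neighborhood, also in any positive time. By time reversal, $\cR^\omega_T(u_0)=H^1$ for all $u_0\in H^1$, all $T>0$ and both signs, with controls in $L^1(0,T;H^1_0(\omega))$.
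\item If $\mu=1$ and $\conv\omega$ contains no straight line, then no feedback generating controls in $L^1_{\mathrm{loc}}([0,\infty);H^1_0(\omega))$ makes the origin asymptotically stable in $H^1$, even locally. This follows from Theorem \ref{large} i) with $u_*=0$.
\end{itemize}

The following questions are not settled here.

\begin{itemize}
\item[($\mathcal A$)] \textbf{Convex hulls containing a line:} For $\mu=1$, we have determined $\cR^\omega_0(u_0)$ when $\conv\omega$ contains no line and when $\conv\omega=\R^3$. For cylinders, slabs and half-spaces we only have the inclusion of Theorem \ref{hull} ii). A convex weight vanishing on such a set is constant along a direction, and the error term corresponding to the last one in \eqref{young} is no longer integrable. Is the inclusion strict in these cases?
\item[($\mathcal B$)] \textbf{The focusing equation:} The proof of Proposition \ref{mor} needs $\mu=1$. When $\mu=-1$, can a control in a bounded set change the state outside the convex hull in arbitrarily small time?
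\item[($\mathcal C$)] \textbf{The cubic equation:} Cubic resonances between collinear wave vectors create no new mode, so Proposition \ref{segment} has no direct analogue. Does the convex hull principle still hold?
\end{itemize}

\end{document}
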